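# The Price of Almost-Hard Multi-Node Interventions in Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing, Ninad, Wahl and Runge showed that $d$ linearly mixed causal variables can be identified from $O(\log d)$ multi-node do-interventions, whatever the underlying causal model. We determine how much of this saving survives when intervened variables are only known to have variance at most $\varepsilon$. For linear causal models, the answer is governed by $q=\varepsilon\kappa$, where $\kappa$ is the condition number of the latent covariance. Up to logarithmic factors, the optimal number of environments is $\min\{d,q\}$ for a random design and $\min\{d,q^2\}$ for a fixed design that must work for every model. If $\kappa$ is unrestricted and $\varepsilon>0$ is small, a fixed design works if and only if it contains all $d$ single-node interventions. The lower bounds hold for every method, with infinite data and known targets, even when the true interventions are exact. The quadratic bound comes from a linear Gaussian model that imitates Grover's search algorithm.

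## 1. Introduction

Causal representation learning seeks the latent causal variables behind a set of measurements. Many of its guarantees use one interventional environment per variable (Ahuja et al., 2023; Squires et al., 2023). Intervening on several variables at once can be exponentially cheaper. Under linear mixing, $2\lceil\log_2 d\rceil$ do-interventions suffice, because the true representation is the one with the most coordinates of zero variance (Bing et al., 2024). Lee et al. (2026) have since added finite-sample guarantees with the same order of environments.

Both results require the variance of an intervened variable to be exactly zero, and Bing et al. ask whether a wider family of interventions can be allowed. We study a small step in that direction: the variance of the targets is known to be tiny, but is not known to vanish. Single-node interventions tolerate this change in every linear model. Multi-node interventions do not, and the entire exponential saving can be lost.

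Our **main contributions** are the following.

1. We prove that, with no restriction on the linear causal model, every single-node intervention is needed.
2. We determine the optimal numbers of environments for random and for fixed designs, up to logarithmic factors. The two answers differ quadratically.
3. We show that below the threshold for random designs, almost the whole representation can be lost, even when the causal graph consists of stars and isolated nodes.

## 2. Motivating Example

Take the design that introduces the method of Bing et al., with target sets $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Apply it to the structural causal model (SCM)
$$Z_1:=1000\,\eta_1,\qquad Z_2:=Z_1+\eta_2,\qquad Z_3:=\eta_3,$$
with independent standard normal noises. Now replace the third variable by $\hat Z_3=Z_3+Z_2/100$.

The variance of $\hat Z_3$ is $0$ under $\mathrm{do}(Z_2,Z_3)$ and $10^{-4}$ under $\mathrm{do}(Z_1,Z_3)$. The variables $(Z_1,Z_2,\hat Z_3)$ form an SCM that explains all the data exactly, with the same targets and almost-hard interventions. Yet the observational correlation between $\hat Z_3$ and $Z_3$ is below $0.1$.

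An intervention on $Z_3$ alone would expose the error, since it leaves $\hat Z_3$ with variance about $100$. The multi-node design misses it because the contaminating signal is cut off whenever $Z_3$ is targeted. Our lower bounds show how well conditioned a model can be while still hiding a signal in this way.

## 3. Disentanglement from Almost-Hard Interventions

### 3.1 Problem Setting

**Notation.** Vectors are columns, $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbf 1_G$ for an indicator vector, $\mathbf 1_j$ for a basis vector, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants.

**Data Generating Process.** The latent vector follows a linear SCM $BZ=\eta$. The noises are independent with unit variance, and $B$ is invertible and triangular in some ordering of the variables. Put $\Sigma=\operatorname{Cov}(Z)=B^{-1}B^{-\top}$. We observe $X=LZ$ for an unknown injective matrix $L$.

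A *design* is a list of target sets $T_1,\dots,T_k\subseteq[d]$. Write $S_e=[d]\setminus T_e$ and $\mathcal E_j=\{e:j\in T_e\}$. In environment $e$, each target is assigned a new function of its parents and its own noise. The other equations are unchanged, so
$$(BZ^e)_{S_e}=\eta_{S_e},\qquad X^e=LZ^e.$$
The learner knows the design and the distributions of $X,X^1,\dots,X^k$.

**Objective.** We want a representation $\hat Z$ whose coordinates are highly correlated with those of $Z$ in the observational distribution. The usual summary is the mean correlation coefficient
$$\mathrm{MCC}=\max_{\pi}\frac1d\sum_j|\operatorname{corr}(Z_j,\hat Z_{\pi(j)})|,$$
where $\pi$ ranges over permutations.

### 3.2 Assumptions

**Definition 1 (Almost-hard models).** An SCM is *$\kappa$-conditioned* if $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$. An intervention is *$\varepsilon$-hard* if
$$\operatorname{Cov}(Z^e_{T_e})\preceq\varepsilon\,\lambda_{\min}(\Sigma)\,I.$$
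A *$(\kappa,\varepsilon)$-model* for a design consists of a $\kappa$-conditioned SCM, a mixing matrix, and an $\varepsilon$-hard intervention on each target set.

The residual variance is thus small compared with every direction of the observational distribution. The case $\varepsilon=0$ gives do-interventions.

**Definition 2 (Rivals and resolution).** A *rival* of a $(\kappa,\varepsilon)$-model is a $(\kappa,\varepsilon)$-model for the same design with the same distributions of $X,X^1,\dots,X^k$. Its representation is $\hat Z=\hat L^+X$, where $\hat L$ is its mixing matrix. A design *resolves* an SCM if, for every $(\kappa,\varepsilon)$-model built on that SCM and every rival,
$$|\operatorname{corr}(Z_j,\hat Z_j)|\ge0.9\qquad\text{for all }j.$$

No procedure can distinguish a model from its rivals. We consider two measures of experimental cost.

- $K_{\rm fix}$ is the least $k$ for which one design resolves every $\kappa$-conditioned SCM.
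- $K_{\rm rand}$ is the least $k$ for which some random design resolves each $\kappa$-conditioned SCM with probability at least $1/2$.

### 3.3 Identifiability Results

**Theorem 3 (Number of environments).** *Let $d\ge2$, $0<\varepsilon\le1/100$ and $q=\varepsilon\kappa\ge1$.*

*(a) For random designs,*
$$c\min\{d,q\}\le K_{\rm rand}\le\min\{d,\;Cq\log d\}.$$

*(b) For fixed designs,*
$$\frac{c\min\{d,q^2\}}{\log^5(d/\varepsilon)}\le K_{\rm fix}\le\min\{d,\;Cq^2\log d\}.$$

*(c) If $q\ge Cd^2$, or if $\kappa$ is unrestricted, a design resolves every SCM in the class if and only if it contains $\{1\},\dots,\{d\}$.*

Polylogarithmically many environments therefore suffice exactly when $\varepsilon\kappa$ is at most polylogarithmic in $d$. For constant $\varepsilon$, a condition number of order $\sqrt d$ already forces a fixed design to use nearly $d$ environments. For comparison, a single common factor with unit loadings and unit noise produces a condition number of order $d$.

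The lower bounds are not sensitive to the threshold $0.9$. In the examples for (b) and (c), some true variable has correlation below $0.1$ with every rival variable. In (a), the failure extends to almost all variables.

**Theorem 4 (Loss of the whole representation).** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. In the setting of Theorem 3, let $1\le k\le c_\delta\min\{d,q\}$. There is a $\kappa$-conditioned Gaussian SCM, whose graph consists of stars and isolated nodes, such that for every design with $k$ environments the following holds. If the variables are relabelled uniformly at random, then with probability at least $1-\delta$ the model with exact do-interventions has a rival with $\mathrm{MCC}\le\delta$.*

In all our examples the true interventions are exact. The rival's interventions remove the noise of their targets and leave incoming weights of norm at most $\sqrt\varepsilon$. If variances up to $\varepsilon$ times their observational value are counted as zero, the rival's variance density, in the sense of Bing et al., is at most that of the truth.

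The hardest part is the lower bound in (b). We build a subnetwork that transmits a signal observationally and suppresses it in every environment targeting a chosen variable. Such an environment may touch only about a $k^{-1/2}$ fraction of the subnetwork. Alternating reflections, as in Grover's algorithm, turn this small disturbance into a large one within about $k^{1/4}$ layers. The condition number is of order $1/\varepsilon$ times the square of the depth, so $q\approx\sqrt k$ suffices. All proofs are in Appendix A.

## 4. Practical Algorithm

Apart from the single-node design, the upper bounds use one construction. In each of $t$ rounds, divide the variables at random among $O(q)$ target sets. Taking $t=O(\log d)$ gives (a), and $t=O(q\log d)$ gives (b). To recover $Z_j$, output $v^\top X$, where $v$ solves the generalized eigenvalue problem
$$\min_v\ \frac1{|\mathcal E_j|}\sum_{e\in\mathcal E_j}\operatorname{Var}(v^\top X^e)\qquad\text{subject to}\qquad\operatorname{Var}(v^\top X)=1.$$
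The normalized true variable attains a value of at most $\varepsilon$. Lemma 6 therefore applies to the minimizer, which has absolute correlation at least $0.9$ with $Z_j$.

## 5. Related Work

The closest works are Bing et al. (2024) and Lee et al. (2026). Both use strongly separating designs and interventions that remove all variance. The main finite-sample guarantee of Lee et al. also assumes bounded eigenvalues of the latent covariance. Theorem 3 shows that, once exactness is relaxed, a condition of this kind is needed even with infinite data. Cao et al. (2026) obtain the exact count $\lceil\log_2(d+1)\rceil$ under nonlinear mixing, using paired observations of the same unit.

Varıcı et al. (2024) treat stochastic multi-node interventions with $d$ linearly independent target vectors. They also give an example in which strong separation does not suffice. Squires et al. (2023) prove that $d$ interventions are necessary in the worst case when only single-node interventions are allowed. Our lower bounds apply to arbitrary target sets.

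It is known that soft interventions allow a variable to be mixed with some of its ancestors (Squires et al., 2023; Jin and Syrgkanis, 2024), and our rivals have this form. Our contribution is to determine when the ambiguity stays large although the interventions are almost hard.

Several ideas come from other fields. Group testing has a similar quadratic gap between random and fixed designs, and designs with small overlaps go back to Kautz and Singleton (1964). Our filter uses the reflections of Grover (1996), and its analysis is modelled on the effective spectral gap lemma (T. Lee et al., 2011). Harrow et al. (2009) encode a circuit as a linear system whose condition number is controlled by its length. Lemma 7 adapts the factorization argument of Nikishin and Maurey (Maurey, 1974).

## 6. Discussion

A multi-node intervention can suppress the very signal that would reveal entanglement. When variances are exactly zero, any remnant of that signal still exposes the error. When a residual variance $\varepsilon$ is admitted, the number of environments must grow polynomially in $\varepsilon\kappa$ until it is nearly $d$.

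**Limitations.** The lower bounds carry over to any larger model class and to unknown targets. The upper bounds use linear SCMs, known targets and observational data. Our rivals retain a weak dependence of targets on their parents, so the lower bounds do not apply if the residual is known to be independent noise. Constants and logarithmic factors have not been optimized.

**Outlook.** It remains open whether the upper bounds hold with unknown targets, and whether a fixed design can achieve high MCC, while losing a few variables, with about $q$ environments.

## Appendix A. Proofs

In all constructions the noises are standard normal, and any variable not mentioned is isolated, with $Z_i:=\eta_i$. Do-values affect only means, so we set them to zero.

We use the following form of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $Y_i$ be independent positive semidefinite $h\times h$ matrices with $\|Y_i\|\le\rho$ and $\sum_i\mathbb EY_i\preceq\mu I$. Then
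$$\Pr\Big[\big\|\textstyle\sum_iY_i\big\|\ge z\Big]\le h\,(\mathrm e\mu/z)^{z/\rho}\qquad(z\ge\mu).\tag{1}$$

### A.1 Auxiliary Lemmata

**Lemma 5 (Constructing rivals).** *Take a $(\kappa/9)$-conditioned SCM with exact do-interventions, and a set $J$ of isolated variables of unit variance. Let $U=DZ_{J^c}\in\mathbb R^J$, where $\|D\|\le1/2$. Suppose that*
$$\operatorname{Cov}(U^e_{J\cap T_e})\preceq\tfrac\varepsilon4\lambda_{\min}(\Sigma)I\qquad\text{for all }e.$$
*Then there is a rival such that $\max_i|\operatorname{corr}(Z_j,\hat Z_i)|=(1+\operatorname{Var}U_j)^{-1/2}$ for all $j\in J$.*

*Proof.* Define $\hat Z=MZ$ by $\hat Z_J=Z_J+U$ and $\hat Z_{J^c}=Z_{J^c}$. This is the SCM obtained by adding edges from $J^c$ to $J$ with weights $D$. An intervention on $j\in J$ replaces its noise by the do-value, and interventions on $J^c$ stay as before. Then $\hat Z^e=MZ^e$ for all $e$, so the mixing matrix $LM^{-1}$ reproduces the data.

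The singular values of $M$ lie in $[1/2,3/2]$. Hence the new SCM is $\kappa$-conditioned and $\lambda_{\min}(\hat\Sigma)\ge\lambda_{\min}(\Sigma)/4$. By the hypothesis, its interventions are $\varepsilon$-hard. Finally, for $j\in J$, the variable $Z_j$ is independent of $U_j$ and of every $\hat Z_i$ with $i\ne j$. ∎

For the next lemma, rescale $Z$ by a common factor so that $\lambda_{\min}(\Sigma)=1$. Then $\|B\|=1$ and $\|B^{-1}\|^2\le\kappa$. Fix $j$ and a nonempty subfamily of $\mathcal E_j$, and let a bar denote the average over this subfamily. Let $P_e$ be the coordinate projector onto $T_e\setminus\{j\}$, and let $Q$ be the orthogonal projector onto $(B^{-\top}\mathbf 1_j)^\perp$. Define
$$F_e=\sqrt{700\varepsilon}\;QB^{-\top}P_e,\qquad \Pi_e=I-(I+F_eF_e^\top)^{-1}.$$
Then
$$0\preceq\Pi_e\preceq I,\qquad\Pi_e\preceq700\varepsilon\,QB^{-\top}P_eB^{-1}Q.\tag{2}$$

**Lemma 6 (Stability).** *Suppose the interventions are $\varepsilon$-hard with $\varepsilon\le1/100$, and $\|\bar P\|,\|\bar\Pi\|\le1/2$. If $\operatorname{Var}(u^\top Z)=1$ and $\overline{\operatorname{Var}(u^\top Z^e)}\le\varepsilon$, then $|\operatorname{corr}(u^\top Z,Z_j)|\ge0.9$.*

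*Proof.* Principal submatrices of $B$ are invertible. We can therefore write $u=B^\top y^e+r^e$, with $y^e$ supported on $S_e$ and $r^e$ on $T_e$. Then $u^\top Z^e=(y^e)^\top\eta+(r^e)^\top Z^e$. Since $\|u\|\le1$, we have $\|r^e\|\le1+\|y^e\|$. The triangle inequality for standard deviations gives
$$\|y^e\|\le\operatorname{sd}(u^\top Z^e)+\sqrt\varepsilon\,(1+\|y^e\|).$$
Consequently $\overline{\|y^e\|^2}\le4\varepsilon/(1-\sqrt\varepsilon)^2\le5\varepsilon$.

Let $w=u-u_j\mathbf 1_j$. Averaging $\|w\|^2-\|P_ew\|^2=\|u_{S_e}\|^2\le\|y^e\|^2$ gives $\|w\|^2\le10\varepsilon$. As $\|P_er^e\|\le\|w\|+\|y^e\|$, we obtain $\overline{\|P_er^e\|^2}\le30\varepsilon$.

The vector $z=QB^{-\top}u$ satisfies $\|z\|^2=1-\operatorname{corr}(u^\top Z,Z_j)^2$. For each $e$,
$$z=Qy^e+F_e\,\frac{P_er^e}{\sqrt{700\varepsilon}}.$$
If $z=A\xi$ and $A$ has full row rank, then $z^\top(AA^\top)^{-1}z\le\|\xi\|^2$. Apply this with $A=[I,\ F_e]$ and average:
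$$\tfrac12\|z\|^2\le z^\top(I-\bar\Pi)z\le5\varepsilon+\tfrac{30}{700}.$$
Thus $\|z\|^2\le0.19$. ∎

**Lemma 7 (A sample represents most vectors).** *For each integer $r\ge1$ there is an integer $C_r$ with the following property. Let $n=C_rh$, $N=rn$ and $a_1,\dots,a_N\in\mathbb R^h$. Let $H$ be a uniformly random $n$-subset of $[N]$. With probability at least $1-1/r$, there are a set $J$ with $|J|\ge(1-14/r)N$ and a $J\times H$ matrix $W$ with $\|W\|^2\le2r^2$ such that*
$$a_j=\sum_{l\in H}W_{jl}a_l\qquad(j\in J).$$

*Proof.* Consider the sets $I_x=\{i:|a_i^\top x|>1\}$ for $x\in\mathbb R^h$. Half-spaces have VC dimension $h+1\le2h$, so by the Sauer–Shelah lemma there are at most $(\mathrm erC_r)^{4h}$ such sets. By Hoeffding's inequality for sampling without replacement, the density of a given set in $[N]$ exceeds its density in $H$ by more than $1/r$ with probability at most $\exp(-2C_rh/r^2)$. For large $C_r$, with probability at least $1-1/r$ this happens for no $I_x$. Fix such an $H$.

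For $\Psi\succeq0$, put $\sigma=\frac1n\sum_{l\in H}a_l^\top\Psi a_l$. Take $\lambda>r\sigma$ and $x\sim\mathcal N(0,\Psi/\lambda)$. By Markov's inequality, the expected density of $I_x$ in $H$ is at most $1/r$. Its expected density in $[N]$ is then at most $2/r$. An index with $a_i^\top\Psi a_i\ge\lambda$ lies in $I_x$ with probability above $0.3$. Letting $\lambda\downarrow r\sigma$, we see that at most $7N/r$ indices have $a_i^\top\Psi a_i>r\sigma$.

Give these indices weight zero and the others weight one. This yields $p\in[0,1]^N$ with
$$\sum_i(1-p_i)\le 7N/r,\qquad\sum_ip_i\,a_i^\top\Psi a_i\le r^2\sum_{l\in H}a_l^\top\Psi a_l.$$
The first inequality defines a compact convex set of weights, and the second is affine in each of $p$ and $\Psi$. By the minimax theorem, one $p$ works for all $\Psi\succeq0$ of trace one.

Let $J=\{i:p_i\ge1/2\}$, so that $|J|\ge(1-14/r)N$. Taking $\Psi$ of rank one shows that the map $(a_l^\top x)_{l\in H}\mapsto(a_j^\top x)_{j\in J}$ is well defined and has squared norm at most $2r^2$. Extend it by zero on the orthogonal complement of its domain to obtain $W$. ∎

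We now define the subnetwork used for Theorem 3(b). Let $x$ be the first basis vector of $\mathbb R^h$, and let $R=2xx^\top-I$. A *filter of length $m$* uses disjoint sets of variables, called *registers*:

- memory registers $M_1,\dots,M_m$, each consisting of $h$ variables indexed by $[h]$;
- probe registers $G_1,\dots,G_m$, with matrices $E_a\in\mathbb R^{G_a\times h}$ satisfying $\|E_a\|=\|E_ax\|=1$.

Its input $V$ is a linear function of earlier variables. Starting from $w_0=Vx$, its structural equations are
$$Z_{M_a}:=w_{a-1}+\eta_{M_a},\qquad Z_{G_a}:=E_aZ_{M_a}+\eta_{G_a},$$
where $w_a$ abbreviates $R(2E_a^\top Z_{G_a}-Z_{M_a})$. Its output is
$$V'=\frac1m\sum_{a=1}^mx^\top E_a^\top Z_{G_a},$$
a linear form whose coefficient vector has norm at most one. Under a do-intervention, $V'$ equals $gV$ plus a linear function of the filter's noises. We call $g$ the *gain*.

**Lemma 8 (Filters).**

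*(i) The observational gain is $1$. In every environment, and for all values of the input and the noises, each register and the output have norm at most $|V|+2\sum_a(\|\eta_{M_a}\|+\|\eta_{G_a}\|)$. In particular, $|g|\le1$.*

*(ii) Fix an environment $e$. Suppose there are $\psi\perp x$, $\beta>0$ and numbers $\beta_a$ with $|\beta_a-\beta|\le\beta/8$ such that every $E_a(\beta_ax+\psi)$ is supported on $T_e$. Suppose also that each index in $[h]$ is targeted in at most $\mu$ memory registers. Then*
$$|g|\le\frac18+\frac{(1+\sqrt\mu)\|\psi\|}{2\beta m}.$$

*Proof.* Let $A_a$ and $A_a'$ be the coordinate projectors onto the untargeted variables of $M_a$ and $G_a$. Put $\Gamma_a=E_a^\top A_a'E_a$, so that $0\preceq\Gamma_a\preceq I$. The intervened equations give
$$Z_{M_a}=A_a(w_{a-1}+\eta_{M_a}),\qquad Z_{G_a}=A_a'(E_aZ_{M_a}+\eta_{G_a}),$$
$$w_a=R(2\Gamma_a-I)Z_{M_a}+2RE_a^\top A_a'\eta_{G_a}.$$
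Since $\|R(2\Gamma_a-I)\|\le1$, the norm bound follows by induction. Observationally, $\Gamma_ax=E_a^\top E_ax=x$. With zero noise we then have $w_a=Vx$ and $V'=V$. This proves (i).

For (ii), set $V=1$ and all noises to zero. Write $y_a=A_aw_{a-1}$ and $\gamma_a=x^\top\Gamma_ay_a$. Then $|\gamma_a|\le1$ and $g=\frac1m\sum_a\gamma_a$. The support condition gives $\Gamma_a\psi=-\beta_a\Gamma_ax$, and also $R\psi=-\psi$. Hence
$$\psi^\top w_a=\psi^\top y_a+2\beta_a\gamma_a.$$
Summing and using $\psi^\top w_0=0$, we get
$$2\sum_a\beta_a\gamma_a=\psi^\top w_m+\sum_a\psi^\top(I-A_a)w_{a-1}.\tag{3}$$
By hypothesis, $\sum_a\|(I-A_a)\psi\|^2\le\mu\|\psi\|^2$. Moreover, $\|(I-A_a)w_{a-1}\|^2\le\|w_{a-1}\|^2-\|w_a\|^2$, and these terms sum to at most one. By Cauchy–Schwarz, the right side of (3) is at most $(1+\sqrt\mu)\|\psi\|$ in absolute value. Replacing each $\beta_a$ by $\beta$ changes the left side by at most $2\beta m/8$. Dividing by $2\beta m$ finishes the proof. ∎

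### A.2 Proof of Theorem 4

Let $r=\lceil19/\delta^2\rceil$, and take $n,N$ from Lemma 7 with $h=k+1$. Put $\tau^2=\varepsilon/(32r^2)$ and $w=r/\tau$. For small $c_\delta$ we have $N\le d/r$.

Form $\lfloor d/N\rfloor$ groups of $N$ variables. Each group contains a hub $Z_0$ and $n$ leaves $Z_l$, with
$$Z_0:=w\sqrt n\,\eta_0,\qquad Z_l:=Z_0/\sqrt n+\eta_l.$$
Its remaining variables are isolated. We have $\|B\|\le2$, so $\lambda_{\min}(\Sigma)\ge1/4$. Also $\lambda_{\max}(\Sigma)\le3w^2n$. The condition number is at most $384r^4n/\varepsilon$, which is at most $\kappa/9$ for small $c_\delta$.

Fix a design and relabel the variables at random. Associate with label $i$ the vector
$$a_i=\big(1,\ \mathbb 1[i\in S_1],\dots,\mathbb 1[i\in S_k]\big).$$
Given the labels of a group, its leaves form a uniformly random $n$-subset $H$. If Lemma 7 succeeds for this group, call the isolated variables in its set $J$ *affected*. For each of them, put $U_j=\tau\sum_{l\in H}W_{jl}Z_l$.

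If $j\in T_e$, then $\sum_{l\in H\cap S_e}W_{jl}=0$. The hub therefore cancels, leaving
$$U_j^e=\tau\sum_{l\in H\cap S_e}W_{jl}\eta_l.$$
Different groups are independent. The joint covariance of these variables is thus at most $2r^2\tau^2I=(\varepsilon/16)I$. The coefficient matrix of $U$ has norm at most $\sqrt\varepsilon/4$, so Lemma 5 applies.

Observationally, $\sum_lW_{jl}=1$ gives $\operatorname{Var}U_j\ge\tau^2w^2=r^2$. An affected variable therefore has absolute correlation at most $1/r$ with every rival variable.

The expected fraction of unaffected variables is at most $18/r$. Variables outside the groups contribute $1/r$, hubs and leaves $2/r$, failures of Lemma 7 another $1/r$, and variables outside the sets $J$ contribute $14/r$. Hence $\mathbb E[\mathrm{MCC}]\le19/r\le\delta^2$, and Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

#### Upper bounds

In any rival, $\hat Z_j$ is a linear function of $Z$ and satisfies $\operatorname{Var}(\hat Z_j^e)\le\varepsilon\operatorname{Var}(\hat Z_j)$ for $e\in\mathcal E_j$. It therefore suffices to verify the two norm conditions of Lemma 6.

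If the design contains $\{j\}$, use that environment alone, for which $P_e=\Pi_e=0$. This proves both bounds by $d$, and sufficiency in (c).

For the other bounds, let $b=\lceil15400q\rceil$. In each of $t$ rounds, assign each variable independently and uniformly to one of $b$ target sets. This gives $k=bt$ environments.

For (a), fix the SCM and $j$. The $t$ sets $T_e\setminus\{j\}$ with $e\in\mathcal E_j$ are independent, and $\mathbb EP_e\preceq I/b$. By (2), $\mathbb E\Pi_e\preceq(700q/b)I\preceq I/22$. By (1), each of $\|\bar P\|$ and $\|\bar\Pi\|$ exceeds $1/2$ with probability at most $d(\mathrm e/11)^{t/2}\le d2^{-t}$. With $t=\lceil3\log_2d\rceil+1$, a union bound over $j$ gives failure probability at most $1/d$.

For (b), take $t=\lceil6b\ln d\rceil$. By the scalar Chernoff bound, two given variables share more than $2t/b$ target sets with probability at most $\exp(-t/3b)\le d^{-2}$. Some design therefore has $\|\bar P\|\le2/b$ for every $j$. By (2), it has $\|\bar\Pi\|\le1400q/b\le1/2$ for every $\kappa$-conditioned SCM.

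#### Necessity in (c)

Suppose $\{j\}$ is missing from the design. Put $\tau^2=\varepsilon/(16d)$ and arrange the other variables in a chain. The first is $10/\tau$ times its noise, and each later one is its predecessor plus its noise. Then $\lambda_{\min}(\Sigma)\ge1/4$ and $\lambda_{\max}(\Sigma)\le\operatorname{tr}\Sigma=O(d^2/\varepsilon)$.

Let $U_j$ be $\tau$ times the last variable. Every $e\in\mathcal E_j$ cuts the chain, so $\operatorname{Var}U_j^e\le\tau^2d=\varepsilon/16$. Observationally, $\operatorname{Var}U_j\ge100$. Lemma 5 gives a rival whose variables all have absolute correlation below $0.1$ with $Z_j$.

#### Lower bound in (a)

At least one environment is always needed, since a standard normal vector can be rotated. For $k\ge1$, apply Theorem 4 with $\delta=1/4$. Every design of the size allowed there resolves at most a quarter of the relabellings. By averaging, every random design of that size resolves some relabelling with probability at most $1/4$.

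#### Lower bound in (b)

Let $\ell=\lceil C_1\log(d/\varepsilon)\rceil$ for a sufficiently large absolute constant $C_1$. It suffices to show that every design with
$$1\le k\le d/\ell^5,\qquad q\ge C\ell^2\sqrt k\tag{4}$$
fails to resolve some SCM. Let $n$ be the least integer with $4^n\ge137200/\varepsilon$. Then $n\le\ell$.

**Step 1: choosing the variable.** By averaging over $j$, some variable satisfies $\sum_{e\in\mathcal E_j}1/|T_e|\le k/d$. Fix it, and consider only environments in $\mathcal E_j$. Each of them has $|T_e|\ge\ell^5$.

Say that $e$ has *scale* $s\in\{1,2,4,\dots\}$ if $s\le|T_e|<2s$. At most $\ell$ scales occur. For each of them, define
$$t_s=2sk/d,\qquad \nu_s=\min\{2t_s,\ d/s\},\qquad m_s=\lceil\ell\sqrt{\nu_s}\rceil.$$
At most $t_s$ environments have scale $s$. In particular, $t_s,\nu_s\ge1$ and $m_s\le2\ell\sqrt{\nu_s}$. Summing the geometric series on either side of $s=d/(2\sqrt k)$ gives
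$$N:=1+2\sum_sm_s=O(\ell k^{1/4}).$$

**Step 2: removing large overlaps.** Suppose some variable other than $j$ is targeted by more than $t_s/m_s$ remaining environments of some scale $s$. Declare it a *chain variable*, and discard all environments that target it. Repeat as long as possible. Each scale triggers at most $m_s$ choices, so there are at most $N$ chain variables.

Let $\mathcal F_s$ be the family of surviving environments of scale $s$. They target no chain variable. Each variable other than $j$ is targeted by at most $t_s/m_s$ members of $\mathcal F_s$.

**Step 3: the network.** The variable $Z_j$ is isolated. We connect the following units in series, each taking the preceding output as its input $V$.

1. A source variable, equal to $\sqrt N$ times its noise.
2. A sequence of $n$ *stages*. Each begins with a single variable, equal to $2V$ plus its noise. It continues with one filter for each nonempty $\mathcal F_s$, of length $m_s$ and with $h=1+|\mathcal F_s|$.
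3. The chain variables, each equal to $V$ plus its noise.

A single variable serves as its own output and counts as a register. Each stage then has at most $N$ registers. Steps 4 and 5 assign variables to these positions so that
$$|g|\le1/4\quad\text{for every filter of scale }s\text{ and every }e\in\mathcal F_s.\tag{5}$$

**Step 4: assigning the memory.** Call the source, the first position of each stage, and all memory positions *slots*. Since $m_st_s\le4\ell k\sqrt{s/d}$, the number of slots is at most
$$1+\ell+2\ell\sum_sm_st_s=O(\ell^2k)\le d/30.$$
Fill them with distinct uniformly random variables, avoiding $j$ and the chain. At least $d/2$ variables are available. Among $p$ given slots, at least $b$ fall in $T_e$ with probability at most $(2\mathrm ep|T_e|/(bd))^b$.

We apply this bound twice to each $e\in\mathcal F_s$. First take all slots, with $b=\lceil|T_e|/2\rceil$. Then take the $m_s$ slots of one memory index in a filter of scale $s$, with $b=50\ell$, noting that $m_s|T_e|/d\le4\ell$. Each probability is at most $2^{-\ell}$, and there are $O(d^2)$ events. Fix an assignment that avoids them all.

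The memory condition of Lemma 8(ii) now holds with $\mu=50\ell$. Let $T_e'$ be $T_e$ with $j$ and the slot variables removed. Then $s/4\le|T_e'|<2s$ for $e\in\mathcal F_s$.

**Step 5: assigning the probes.** Put
$$\Omega_s=\bigcup_{e\in\mathcal F_s}T_e',\qquad \pi_s=\frac1{\ell^2m_s}.$$
Then $|\Omega_s|\le s\nu_s$. Also $m_s\le3\ell t_s\le6s/\ell^4$, so $\pi_ss\ge4\ell$.

Independently for each variable, choose at most one probe register, selecting each register of scale $s$ with probability $\pi_s$. These probabilities sum to at most one, since there are at most $\ell$ scales and $\ell$ stages. The variable joins its chosen register if it belongs to the corresponding $\Omega_s$.

Fix a scale and drop its subscript. Let $\Phi$ be the $\Omega\times\mathcal F$ incidence matrix of the sets $T_e'$, with rows $\phi_i^\top$, and put $\Lambda=I+\Phi^\top\Phi/s$. For a probe register $G$, let $\Phi_G$ consist of the rows indexed by $G$. We claim that some assignment satisfies, at all scales and for all $G$ and $e\in\mathcal F$,
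$$\frac{|G|}{\pi|\Omega|},\ \frac{|G\cap T_e'|}{\pi|T_e'|}\in[0.95,1.05],\qquad\Phi_G^\top\Phi_G\preceq6\pi s\Lambda.\tag{6}$$

Both binomial counts have mean at least $\ell$, so each leaves its interval with probability at most $2\mathrm e^{-c\ell}$. For the matrix inequality, apply (1) to
$$Y_i=\frac{\mathbb 1[i\in G]}{\pi s}\,\Lambda^{-1/2}\phi_i\phi_i^\top\Lambda^{-1/2}.$$
Their means sum to at most $I$. By Step 2, their norms are at most $t/(m\pi s)=2\ell^2k/d\le1/\ell$. The failure probability is thus at most $d(\mathrm e/6)^{6\ell}$. A union bound over $O(d^2)$ events proves the claim.

For the $a$-th probe register $G$ of a filter, define
$$\Theta=\Phi_G(6\pi s\Lambda)^{-1/2},\qquad z=\mathbf 1_G/\sqrt{|G|},\qquad E_a=\big[\,z,\ (I-zz^\top)\Theta\,\big].$$
By (6), $\|\Theta\|\le1$. The two blocks of $E_a$ have orthogonal ranges, so $\|E_a\|=\|E_ax\|=1$.

Given $e\in\mathcal F$, put
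$$\psi=\big(0,\ (6\Lambda)^{1/2}\mathbf 1_e\big),\qquad\beta_a=\frac{|G\cap T_e'|}{\sqrt{\pi s|G|}},\qquad\beta=\frac{|T_e'|}{\sqrt{s|\Omega|}}.$$
The vector $\psi$ does not depend on $a$, and $\|\psi\|^2=6\Lambda_{ee}\le18$. Direct substitution gives
$$E_a(\beta_ax+\psi)=\mathbf 1_{G\cap T_e'}/\sqrt{\pi s},$$
which is supported on $T_e$. By (6), $|\beta_a-\beta|\le\beta/8$. Finally, $\beta\ge1/(4\sqrt\nu)$, so $\beta m\ge\ell/4$. Lemma 8(ii) yields $|g|\le1/8+O(\ell^{-1/2})$, which proves (5).

**Step 6: the variances.** Let $V_0$ be the source, $V_b$ the output of stage $b$, and $V_{\rm out}$ the final output. Observationally, each stage doubles its input, so $\operatorname{Var}V_{\rm out}\ge4^nN$.

In a discarded environment the chain is cut, so $\operatorname{Var}V^e_{\rm out}\le N$. In a surviving environment, (5) and Lemma 8(i) give
$$V_b=\theta_bV_{b-1}+\omega_b,\qquad|\theta_b|\le1/2.$$
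Here $\omega_b$ is a linear form in the noises of stage $b$. Lemma 8(i) and Cauchy–Schwarz give $|\omega_b|\le2\sqrt N\|\eta\|$ for all $\eta$, so $\operatorname{Var}\omega_b\le4N$. As $\omega_b$ is independent of $V_{b-1}$, induction gives $\operatorname{Var}V_b\le16N/3$. The chain adds at most $N$. Thus
$$\operatorname{Var}V^e_{\rm out}\le7N\qquad\text{for every }e\in\mathcal E_j.$$

**Step 7: the condition number.** The diagonal of $B$ has norm at most one. The edges form four classes: $M_a\to G_a$, $G_a\to M_{a+1}$, $M_a\to M_{a+1}$, and links between consecutive units. Within each class, the blocks occupy disjoint rows and disjoint columns. The four classes therefore have norms at most $1,2,1,2$. Hence $\|B\|\le7$ and $\lambda_{\min}(\Sigma)\ge1/49$.

Now feed a deterministic unit vector $\eta$ into the observational equations. By Lemma 8(i), every register in stage $b$, and $V_b$ itself, has norm at most $2|V_{b-1}|+2\sqrt N$. Since $|V_0|\le\sqrt N$, induction gives $|V_b|+2\sqrt N\le3\cdot2^b\sqrt N$. The registers of stage $b$ thus have norm at most $3\cdot2^b\sqrt N$, and the chain variables at most $3\cdot2^n\sqrt N$. Summing squares gives $\lambda_{\max}(\Sigma)=O(4^nN^2)$. The condition number is therefore
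$$O(N^2/\varepsilon)=O(\ell^2\sqrt k/\varepsilon),$$
which is at most $\kappa/9$ by (4).

To finish, put $U_j=\tau V_{\rm out}$ with $\tau^2=\varepsilon/(1372N)$. Its coefficient vector has norm at most $\tau\le1/2$. For every $e\in\mathcal E_j$,
$$\operatorname{Var}U_j^e\le\varepsilon/196\le\tfrac\varepsilon4\lambda_{\min}(\Sigma),$$
whereas $\operatorname{Var}U_j\ge100$. Lemma 5 gives a rival whose variables all have absolute correlation below $0.1$ with $Z_j$. The design does not resolve this SCM. ∎
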